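# Choosing $k$ in $k$-NN regression for the price of one prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One prediction of the $k$-NN regression estimator reads $k$ responses. We show that in fixed dimension, up to logarithmic factors, finding a nearly optimal $k$ costs no more. Let $k^*$ minimize the risk over all numbers of neighbors. For every design in $\mathbb R^d$ and every bounded regression function, our early stopping rule satisfies an oracle inequality with leading constant $1+\delta$ and a remainder of order $\log n/(\delta n)$. It reads only $\widetilde O(k^*/\delta^2)$ of the $n$ responses. It uses no hold-out data, no smoothness assumption and no assumption on the shape of the risk curve. No rule can improve the order $k^*/\delta^2$, even on the real line. If the dimension is unrestricted, nearly $(k^*)^2$ responses are necessary, even for a constant-factor guarantee. We also give a version for the population norm, which improves the label complexity bound of Blum and Hu in fixed dimension.

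## 1 Introduction

The data-driven choice of the number of neighbors is a classical problem. Leave-one-out cross-validation is asymptotically optimal under suitable conditions (Li, 1987), and its risk exceeds the best one by $O(\sqrt{\log n/n})$ (Azadkia, 2019). However, it processes the whole sample for every candidate.

Averyanov and Celisse (2020) asked how much of this work can be skipped without statistical loss. Their minimum discrepancy principle decreases $k$ until the empirical risk falls below an estimate of the noise level. They prove minimax optimality over Lipschitz functions when $d>2$. Three difficulties remain. First, the bias need not be monotone in $k$, so their rule is compared with a bias-variance crossing point and not with the best $k$. Second, a remainder of order $\sqrt{\log n/n}$ hides all faster rates. Third, even a single step of the rule reads all $n$ responses.

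We study their question with the cost measured by the number of responses read. This is the relevant cost when covariates are cheap and responses have to be measured or annotated on request. It also allows lower bounds that hold for every procedure.

**Contribution.** We determine this cost in fixed dimension, up to logarithmic factors. An early stopping rule comes within a factor $1+\delta$ of the best risk after reading $\widetilde O(k^*/\delta^2)$ responses (Theorem 1), and this order is necessary (Theorem 3). The rule certifies that no larger number of neighbors does appreciably better. It does so even for candidates so large that it cannot afford to evaluate them at a single point. Theorem 2 treats the population norm. Theorem 4 shows that the saving is geometric: without a bound on the dimension, the cost is at least nearly quadratic in $k^*$.

**Outline of the paper.** Section 2 gives the model. Section 3 reviews earlier work and constructs the rule. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. Complete proofs are in the supplementary material.

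## 2 Statistical model, main assumption, and notation

Let $x_1,\dots,x_n\in\mathbb R^d$, $n\ge3$, be arbitrary distinct points, and let
$$y_i=f^*(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2).$$
A *selection rule* sees all the covariates. It reads responses one at a time, possibly adaptively and at random, and then returns a number of neighbors. Its *cost* is the number of distinct responses read. Fix a confidence parameter $\alpha\in(0,1)$.

**Assumption 1 (Crude bounds).** The statistician knows numbers $b$ and $\sigma_0$ such that
$$b\ge\|f^*\|_\infty+\sigma\sqrt{2\log(6n/\alpha)},\qquad 0<\sigma_0\le\sigma .$$

Corollary 1 dispenses with this knowledge for large $n$.

**Notation.** We write $Y=F^*+\varepsilon$ for the vector form of the model. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_n^2=\|\cdot\|^2/n$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The average of $z_i$ over a list $S$ of indices is $\operatorname{av}_S(z)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences. The notation $\widetilde O$ hides logarithmic factors.

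## 3 $k$-NN estimator and the stopping rule

### 3.1 $k$-NN regression estimator

For each $i$, order the other design points by their distance to $x_i$, breaking ties in any fixed way. For $1\le k\le n-1$, let $\mathcal N_k(i)$ contain the first $k$ indices, and put
$$f^k(x_i)=(A_kY)_i=\frac1k\sum_{j\in\mathcal N_k(i)}y_j .$$
As in Azadkia (2019), a point is not its own neighbor. The risk and the empirical risk are
$$\mathrm{MSE}(k)=\mathbb E\|f^k-f^*\|_n^2=B^2(k)+\frac{\sigma^2}k,\qquad R_k=\|Y-A_kY\|_n^2,$$
where $B(k)=\|F^*-A_kF^*\|_n$. Since $A_k$ has zero diagonal, $\mathbb ER_k=\sigma^2+\mathrm{MSE}(k)$. We denote by $k^*$ the smallest minimizer of $\mathrm{MSE}$.

Averyanov and Celisse count $x_i$ among its own neighbors. Their estimator with $k+1$ neighbors has risk $(\frac k{k+1})^2B^2(k)+\frac{\sigma^2}{k+1}$, which lies between $(\frac k{k+1})^2\mathrm{MSE}(k)$ and $\mathrm{MSE}(k)$.

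### 3.2 Related work

**Early stopping.** Discrepancy rules for spectral methods were analyzed by Blanchard, Hoffmann and Reiß (2018) and by Celisse and Wahl (2021). The latter work with smoothed residuals, and a local form of these appears in our rule. Ohn et al. (2026) stop at the first increase of a criterion, which targets the optimum when the risk curve is U-shaped. Our comparison of each candidate with all larger ones follows Lepskii (1991). All these methods read the entire sample.

**Subsampled cross-validation.** One can tune on subsamples and rescale the result (Barreiro-Ures, Cao and Francisco-Fernández, 2021). The rescaling relies on an expansion of the risk, and hence on smoothness.

**Tuning with few labels.** The closest result is due to Blum and Hu (2018). They find a number of neighbors whose squared loss is within $t$ of the best using $\widetilde O(t^{-3})$ labels, with no restriction on the dimension. This is the best earlier bound that we know. At the accuracy $t\asymp\delta/k^*$ relevant here, it gives $(k^*/\delta)^3$. They also show that estimating the loss itself takes order $t^{-2}$ labels. Backurs, Blum and Gupta (2020) treat error estimation for Nadaraya–Watson estimators. Kontorovich, Sabato and Urner (2018) select the scale of a compressed 1-NN classifier with few labels, and compete up to a constant with a generalization bound.

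**Tools.** We use the cone argument of Stone (1977) and the sphere separators of Miller, Teng, Thurston and Vavasis (1997), the latter through the random-radius argument found in Har-Peled (2011). We also use multilevel Monte Carlo (Giles, 2008) and the usual median trick.

### 3.3 Blocks, probes, and the stopping rule

Risk differences have to be resolved at the scale $1/k$. Evaluating $f^k$ at $k$ unrelated points would already cost $k^2$. We therefore evaluate it on blocks of points that share their neighbors. Since the bias may be concentrated on rare blocks, we inspect many blocks coarsely and a few blocks accurately.

Divide the responses, $f^*$, $\sigma$ and $\sigma_0$ by $b$, so that from now on $b=1$.

**Blocks.** The *scales* are $n-1$ and the powers of two below it. The scale of $k$ is the smallest scale $K\ge k$, so $k\le K<2k$. Write $\mathcal N_K(P)=\bigcup_{i\in P}\mathcal N_K(i)$.

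**Lemma 1.** *For any scales $K\le K'$, there is a partition $\mathcal P$ of $\{1,\dots,n\}$ into blocks of size at least $K$ such that, with $\Omega=C\log^2n$,*
$$\sum_{P\in\mathcal P:\ j\in\mathcal N_H(P)}|P|\le\Omega H\qquad\text{for all }j\text{ and }H\in\{K,K'\}.\tag{1}$$

Fix such a partition for every pair of scales, and put $w_P=|P|/n$. Summing (1) over $j$ gives
$$\sum_Pw_P|\mathcal N_H(P)|\le\Omega H,\qquad H\in\{K,K'\}.\tag{2}$$

**The monitored quantity.** Let $k<k'$ have scales $K$ and $K'$. Define
$$u_i=f^{k'}(x_i)-f^k(x_i),\qquad v_i=2y_i-f^k(x_i)-f^{k'}(x_i),\qquad \phi_i=\Big(\frac{\mathbf 1_{\mathcal N_k(i)}}{\sqrt k},\frac{\mathbf 1_{\mathcal N_{k'}(i)}}{\sqrt{k'}}\Big)\in\mathbb R^{2n}.$$
Note that $\|\phi_i\|^2=2$. For $\lambda\in[0,1]$ and a list $S$, let
$$\rho^2(S)=|\operatorname{av}_S(uv)|+\operatorname{av}_S(u^2)+\|\operatorname{av}_S(v\phi)\|^2,\qquad \psi(S)=\operatorname{av}_S(uv)-\lambda\rho^2(S).$$
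The product $u_iv_i$ is the difference of the two squared residuals at $x_i$. Hence
$$\Psi(k,k'):=\sum_Pw_P\psi(P)=R_k-R_{k'}-\lambda W,\qquad W:=\sum_Pw_P\rho^2(P).$$
We will see that $W$ controls the difficulty of the comparison. It is at most of the order of the two risks, because the residuals $v_i$ are averaged before they are squared.

**Probes.** A *probe of level $h\ge0$* on a block $P$ has size $s=2^hL$, where $L$ is an integer chosen below. It consists of three steps.

1. Draw a list $S$ of $s$ independent uniform elements of $P$. Form $T$ by keeping each element of $\mathcal N_K(P)$ independently with probability $p=\min(1,s/K)$. Form $T'$ in the same way from $K'$. Read the responses in $S\cup T\cup T'$.
2. Replace $f^k(x_i)$ by $(kp)^{-1}\sum_{j\in T\cap\mathcal N_k(i)}y_j$, and replace $f^{k'}(x_i)$ similarly. Let $\hat u,\hat v,\hat\psi$ be the resulting values of $u,v,\psi(S)$.
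3. Return $Z_h=\hat\psi\,\mathbb I\{|\hat\psi|>C_02^{-h}\}$, where $C_0$ is the absolute constant of Lemma 6.

**Runs.** Let $N=2^{h_*}$. For each $h=0,\dots,h_*$, draw $N/2^h$ independent blocks with probabilities $w_P$. On each block, compute $Z_h-Z_{h-1}$ from fresh probes, with $Z_{-1}=0$. A *run* averages these differences within each level and adds the averages.

The indices needed by a run are known before any response is read. If there are more than $100\,\Omega(h_*+1)NL$ of them, the run reads nothing and returns $0$. Let $\widehat\Psi(k,k')$ be a median of $L$ independent runs. The same random indices serve all pairs $k<k'$ with scales $K,K'$.

**Proposition 1.** *Let the responses be arbitrary numbers in $[-1,1]$, and let $L\ge C\log(nN/\alpha)$. The runs for one pair of scales read at most $C\Omega L^3N$ responses. For each $k<k'$ with these scales, with probability at least $1-\alpha/(3n^2)$,*
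$$|\widehat\Psi(k,k')-\Psi(k,k')|\le C_1\sqrt{LW/N},$$
*where $C_1$ is an absolute constant.*

**The rule.** Given $\delta\in(0,1)$, put
$$\Lambda=\log\frac{nb}{\alpha\delta\sigma_0},\qquad \lambda=c\delta,\qquad L=\lceil C\Lambda\rceil,$$
with $c$ small enough and then $C$ large enough. For the scales $K\le K'$, let $N$ be the least power of two exceeding $C_1^2LK/(\lambda\sigma_0)^2$. Examine $k=1,2,\dots$ in turn and stop at
$$\hat k=\min\big\{k:\ \widehat\Psi(k,k')\le\lambda\sigma_0^2/k\ \text{ for all }k'>k\big\}.\tag{3}$$
The runs for $(K,K')$ are performed only when $k$ reaches the scale $K$. The condition is empty at $k=n-1$, so the rule always stops.

## 4 Theoretical optimality results

**Theorem 1 (Upper bound in the empirical norm).** *Under Assumption 1, with probability at least $1-\alpha$,*
$$\max\big\{\mathrm{MSE}(\hat k),\ \|f^{\hat k}-f^*\|_n^2\big\}\le(1+\delta)\min_{1\le k\le n-1}\mathrm{MSE}(k)+\frac{C\sigma^2\Lambda}{\delta n},\tag{4}$$
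*and the cost of the rule is at most*
$$C\,\frac{b^2}{\sigma_0^2}\,\Lambda^7\,\frac{k^*}{\delta^2}.\tag{5}$$
*With $\hat k$ in place of $k^*$, the bound (5) holds for every outcome.*

The proof is in Appendix E. The main point is that $\mathrm{MSE}(k)\ge\sigma^2/k$ for every regression function. An absolute accuracy $\delta\sigma^2/k$ is therefore enough to accept $k$, and Proposition 1 delivers it at a cost that does not grow with $k'$. The term $\lambda W$ absorbs the remaining error, so that the rule does not run past $k^*$ unless (5) already exceeds $n$.

Three comments are in order. First, the benchmark in (4) is the global minimum, although the risk curve may have many local minima. Second, $f^{\hat k}$ is the estimator built on the full sample: only its selection is subsampled. Third, as soon as $n\ge C\Lambda k^*/\delta^2$, the remainder is at most $\delta\,\mathrm{MSE}(k^*)$, so the guarantee is purely multiplicative.

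**Example 1.** For a Lipschitz function on a regular grid in $[0,1]^d$, one has $\mathrm{MSE}(k^*)=O(n^{-2/(2+d)})$. Thus (4) gives the minimax rate in every dimension, including $d=1,2$. For any design and function with $k^*\asymp n^\beta$, $\beta<1$, the rule reads at most $n^{\beta+o(1)}$ responses.

**Corollary 1 (No tuning).** *Run the rule with $b=\log n$, $\sigma_0=\delta=1/\log n$ and $\alpha=1/n$. Fix $d$ and $\sigma>0$. Consider any sequence of designs and uniformly bounded functions with $k^*\le n/\log^3n$. With probability tending to one,*
$$\frac{\mathrm{MSE}(\hat k)}{\min_k\mathrm{MSE}(k)}=1+O\Big(\frac1{\log n}\Big),$$
*and the cost is $O(k^*\log^{13}n)$.*

Indeed, Assumption 1 holds for large $n$, and the remainder in (4) is $O(\sigma^2\log^2n/n)=O(\mathrm{MSE}(k^*)/\log n)$.

We now turn to random design and the active model of Blum and Hu. Let $(X,Y)$ have any distribution on $\mathbb R^d\times[-1,1]$ whose marginal $\mathbb P_X$ has no atoms, and let $f^*(x)=\mathbb E[Y\mid X=x]$. Let $f^k$ be the $k$-NN estimator built from $n$ i.i.d. pairs. The rule also sees the covariates of an independent i.i.d. pool. Every response that it reads, in either sample, counts toward its cost.

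**Theorem 2 (Upper bound in the population norm).** *Let $\epsilon\in(0,1)$ and $\Lambda=\log(n/(\alpha\epsilon))$. With a pool of at most $Cn\Lambda/\epsilon$ points, there is a rule $\tilde k$ of cost at most $C\Lambda^9/\epsilon$ such that, with probability at least $1-\alpha$,*
$$\|f^{\tilde k}-f^*\|_{L_2(\mathbb P_X)}\le\min_{1\le k\le n-1}\|f^k-f^*\|_{L_2(\mathbb P_X)}+\sqrt\epsilon .$$

If the best squared error is at most $\mathcal R$, an additive accuracy $t$ in squared loss therefore costs $\widetilde O(1/t+\mathcal R/t^2)$. This improves $\widetilde O(t^{-3})$ to $\widetilde O(t^{-2})$ in all cases, and to $\widetilde O(t^{-1})$ when $t$ is comparable to $\mathcal R$.

## 5 Comparison to all other model selection rules

Say that a rule *achieves factor $\kappa$ at cost $N$* for $f^*$ if, with probability at least $3/4$, it reads at most $N$ responses and returns a $k$ with $\mathrm{MSE}(k)\le\kappa\,\mathrm{MSE}(k^*)$. In this section $\sigma=1$ is known.

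**Theorem 3 (Lower bound in every dimension).** *Let $q\ge2$ and $n\ge8q$ be powers of two, and let $0<\delta\le1/300$. There are $n$ points on the real line and two functions, each with $\|f^*\|_\infty\le6$ and $q-1\le k^*<4q$, with the following property. Any rule that achieves factor $1+\delta$ at cost $N$ for both functions has*
$$N\ge\frac q{5000\,\delta^2}.$$

Taking $n$ to be a large enough polynomial in $q/\delta$ makes the remainder in (4) negligible. So (5) is optimal jointly in $k^*$ and $\delta$, up to logarithmic factors. The next result shows that its constant must depend on the dimension.

**Theorem 4 (Lower bound in unrestricted dimension).** *For every integer $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. For all large $q$, there is a design of $n$ points in $\mathbb R^n$, with $\log n\le C_\kappa\log^2q$, such that any rule that achieves factor $\kappa$ at cost $N$ for all functions with $\|f^*\|_\infty\le C_\kappa$ and $k^*\le C_\kappa q$ has*
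$$N\ge\frac{q^2}{C_\kappa\log^4q}.$$

## 6 Conclusion

In fixed dimension, a nearly optimal number of neighbors can be selected from about as many responses as the optimal estimator needs for one prediction. Irregular behavior of the bias is no obstacle to stopping early.

Our bounds count responses, and we do not claim a saving in arithmetic operations. The constants and the powers of the logarithm have not been optimized, and the rule has not been tested numerically. Natural next questions are whether the running time can be reduced in the same way, and how the cost passes from $k^*$ to $(k^*)^2$ as the dimension grows.

# Supplementary material

Appendix A recalls known facts. Appendices B, C and D deal with the geometry, the subsampling and the noise. Appendices E to H prove the four theorems.

## A Auxiliary lemmas

The first two lemmas collect Bernstein's inequality, the bounded differences inequality, Gaussian concentration (Boucheron et al., 2013) and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). In both, $t\ge1$, the constants are absolute, and each bound holds with probability at least $1-4e^{-t}$.

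**Lemma 2.** *(i) A sum of independent centered variables, bounded by $a$ and with total variance at most $V$, is at most $C(\sqrt{Vt}+at)$ in absolute value.*

*(ii) The mean of $s$ independent centered Euclidean vectors of norm at most $a$ has norm at most $Ca\sqrt{t/s}$.*

**Lemma 3.** *For a vector $a$ and a matrix $A$, let $\tau^2=\|a\|^2+\sigma^2\|A\|_F^2$.*

*(i) $\big|\|a+A\varepsilon\|-\tau\big|\le C\sigma\|A\|_2\sqrt t$.*

*(ii) If $A$ is square, then $|\varepsilon^\top(a+A\varepsilon)-\sigma^2\operatorname{tr}A|\le C\sigma\tau\sqrt t+C\sigma^2\|A\|_2t$.*

**Lemma 4 (Stone's argument).** *There is an integer $\gamma=\gamma(d)$ with the following property. Consider finitely many closed balls with distinct centers, each containing at most $q\ge1$ centers in its interior. Then no point lies in more than $\gamma q$ of the balls.*

*Proof.* Given $z$, cover $\mathbb R^d$ by $\gamma-1$ cones with apex $z$ and angular diameter less than $\pi/3$. In one cone, consider the centers other than $z$ whose balls contain $z$, and let $x$ be the farthest from $z$. Each such center $x'$ satisfies $\|x-x'\|<\|x-z\|$, so it is interior to the ball centered at $x$. There are thus at most $q$ of them. At most one further ball is centered at $z$. ∎

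Let $\mathcal B_k(i)$ be the closed ball centered at $x_i$ whose boundary passes through its $k$th neighbor. Its interior contains at most $k$ design points. By Lemma 4, the column sums of $A_k$ are at most $\gamma$. The row sums equal one, so
$$\|A_k\|_2^2\le\gamma.\tag{6}$$

## B Construction of the blocks

**Lemma 5.** *Let $\mathcal I$ index finitely many closed balls with distinct centers, and suppose that no point lies in more than $p$ of them. Then $\mathcal I$ has a partition into blocks of size between $\min(p,|\mathcal I|)$ and $Cp$ such that every point is covered by balls from at most $2+\log_4|\mathcal I|$ blocks.*

*Proof.* Let $m=ap$, where $a\ge2$ is a large integer depending on $d$. If $|\mathcal I|<m$, take a single block. Otherwise we first show how to extract one block from any subfamily of at least $m$ balls.

Let $\mathcal B(o,r)$ be a smallest closed ball containing at least $m$ centers of the subfamily. The ball $\mathcal B(o,3r)$ is covered by $13^d$ balls of radius $r/2$, so it contains at most $13^dm$ centers. Consider the sphere with center $o$ and a radius drawn uniformly from $[r,2r]$. Only balls that meet $\mathcal B(o,2r)$ can meet this sphere, and they are of two kinds.

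- A ball of radius larger than $r$ contains a ball of radius $r$ inside $\mathcal B(o,4r)$. Comparing volumes, there are at most $4^dp$ of these.
- A ball of radius $r_i\le r$ has its center in $\mathcal B(o,3r)$ and lies in $\mathcal B(o,4r)$. These balls satisfy $\sum(r_i/r)^d\le4^dp$. Each meets the sphere with probability at most $2r_i/r$.

By Hölder's inequality, the expected number of balls meeting the sphere is at most
$$4^dp+2(4^dp)^{1/d}(13^dm)^{1-1/d}\le m/4$$
for $a$ large enough. Fix a sphere that meets at most $m/4$ balls, and *postpone* these balls. The balls strictly inside the sphere form a block, of size between $3m/4\ge p$ and $13^dm$.

Repeat with the balls strictly outside until fewer than $m$ remain, and add those to the last block. This completes one *round*. Balls in different blocks of a round are disjoint, and at most a quarter of the balls have been postponed.

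Start a new round with the postponed balls if there are at least $m$ of them. Otherwise add them to the last block and stop. There are at most $1+\log_4|\mathcal I|$ rounds. A point is covered by at most one block per round, and possibly also by the last block. ∎

*Proof of Lemma 1.* For use in Appendix F, we allow any family $(x_i)_{i\in\mathcal I}$ of at least three distinct evaluation points. Suppose that, for an integer $\beta\ge1$ and $H\in\{K,K'\}$, the interior of each $\mathcal B_H(i)$ contains at most $\beta H$ evaluation points.

By Lemma 4, we can apply Lemma 5 to the balls $\mathcal B_{K'}(i)$ with $p=\gamma\beta K'$. Within each resulting coarse block, apply it again to the balls $\mathcal B_K(i)$ with $p=\gamma\beta K$. The final blocks have size at least $\min(\beta K,|\mathcal I|)$.

Fix $j$. The final blocks with $j\in\mathcal N_{K'}(P)$ lie in at most $C\log|\mathcal I|$ coarse blocks, each of size at most $C\beta K'$. Those with $j\in\mathcal N_K(P)$ lie in the same coarse blocks. Each coarse block contains at most $C\log|\mathcal I|$ of them, each of size at most $C\beta K$. Therefore
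$$\sum_{P:\ j\in\mathcal N_H(P)}|P|\le C\beta H\log^2|\mathcal I|,\qquad H\in\{K,K'\}.\tag{7}$$
Lemma 1 is the case $\mathcal I=\{1,\dots,n\}$ and $\beta=1$. ∎

## C Control of the subsampling error

In this appendix the responses are fixed numbers in $[-1,1]$ and all constants are absolute. Thus $|u_i|\le2$, $|v_i|\le4$ and $\rho^2(P)\le44$. The arguments apply to any set $\mathcal I$ of at most $nN$ evaluation points, with $w_P=|P|/|\mathcal I|$. They use the partition only through (2).

**Lemma 6 (One probe).** *For a suitable $C_0$, a probe of level $h$ on $P$ satisfies*
$$|Z_h-\psi(P)|\le C2^{-h/2}\rho(P)\tag{8}$$
*with probability at least $1-C|P|e^{-L}$.*

*Proof.* Write $\rho=\rho(P)$ and $\eta=2^{-h/2}=\sqrt{L/s}\le1$. We apply Lemma 2 with $t=L$ at most $C|P|$ times.

*Step 1: sampling the neighbors.* Let $g\in[-4,4]^n$ be a fixed vector supported on $\mathcal N_K(P)$. If $p<1$, then $kp\ge s/2$, and Lemma 2(i) gives
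$$\Big|\frac1{kp}\sum_j(\mathbb I\{j\in T\}-p)\,y_jg_j\Big|\le C\Big(\eta\frac{\|g\|}{\sqrt k}+\eta^2\Big).$$
If $p=1$, the left side vanishes. Apply this to $g=\mathbf 1_{\mathcal N_k(i)}$ for each $i\in P$. Apply it also to $g=|P|^{-1}\sum_{i\in P}v_i\mathbf 1_{\mathcal N_k(i)}$, for which $\|g\|/\sqrt k\le\rho$. Doing the same for $k'$, we obtain
$$\max_{i\in P}\big(|\hat u_i-u_i|+|\hat v_i-v_i|\big)\le C\eta,\qquad |\operatorname{av}_P((\hat u-u)v)|\le C(\eta\rho+\eta^2).$$

In particular, $\hat u$ and $\hat v$ are bounded by $C$ on $P$. The quantities $\operatorname{av}_P(\hat u^2)^{1/2}$ and $\|\operatorname{av}_P(\hat v\phi)\|$ are within $C\eta$ of their versions without hats, which are at most $\rho$. Moreover,
$$\hat u\hat v-uv=(\hat u-u)v+\hat u(\hat v-v).$$
Hence each of
$$\operatorname{av}_P(\hat u\hat v),\qquad\operatorname{av}_P(\hat u^2),\qquad\|\operatorname{av}_P(\hat v\phi)\|^2\tag{9}$$
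is within $C(\eta\rho+\eta^2)$ of its version without hats.

*Step 2: sampling the block.* Condition on $T$ and $T'$. Under the uniform law on $P$, the variables $\hat u\hat v$ and $\hat u^2$ are bounded by $C$, and their second moments are at most $C(\rho+\eta)^2$. By Lemma 2(i), replacing $P$ by $S$ changes the first two quantities in (9) by at most $C(\eta\rho+\eta^2)$. By Lemma 2(ii), it changes $\|\operatorname{av}_P(\hat v\phi)\|$ by at most $C\eta$, so the same bound holds for the third. Thus, for an absolute constant $c_0$,
$$|\hat\psi-\psi(P)|\le c_0(\eta\rho+\eta^2).$$

*Step 3: thresholding.* Take $C_0=2+2c_0$, and note that $|\psi(P)|\le2\rho^2$. If $\rho\le\eta$, then $|\hat\psi|\le C_0\eta^2$. So $Z_h=0$, and the error is at most $2\rho^2\le2\eta\rho$. If $\rho>\eta$, the error is at most $2c_0\eta\rho+C_0\eta^2\le C\eta\rho$. ∎

*Proof of Proposition 1.* The cost bound follows from the cap on each run and from $h_*+1\le L$.

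By (2), a probe of level $h$ on a random block needs at most $2^hL(1+2\Omega)\le3\Omega2^hL$ indices in expectation. A run therefore needs at most $6\Omega(h_*+1)NL$ in expectation. It exceeds the cap with probability at most $0.06$.

For the analysis, put $\tilde Z_h=Z_h$ when (8) holds and $\tilde Z_h=\psi(P)$ otherwise, with $\tilde Z_{-1}=0$. Then always
$$|\tilde Z_h-\tilde Z_{h-1}|\le C2^{-h/2}\rho(P).$$
For $h=0$, this uses $|\psi(P)|\le2\rho^2(P)\le C\rho(P)$.

Let $X$ be the value of a run without the cap, computed from the $\tilde Z_h$. Its expectation telescopes, so
$$|\mathbb EX-\Psi|=|\mathbb E\tilde Z_{h_*}-\Psi|\le\frac C{\sqrt N}\sum_Pw_P\rho(P)\le C\sqrt{W/N}.$$
By independence,
$$\operatorname{Var}X\le\sum_{h=0}^{h_*}\frac{2^h}N\cdot C2^{-h}W\le\frac{CLW}N .$$

By Chebyshev's inequality, a modified run respects the cap and is within $C_1\sqrt{LW/N}$ of $\Psi$ with probability at least $3/4$. By Hoeffding's inequality, the median of $L$ modified runs has this accuracy with probability at least $1-e^{-L/8}$.

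There are at most $4NL$ probes. By Lemma 6, the modified and the actual runs agree except with probability $CNL|\mathcal I|e^{-L}$. The condition on $L$ makes the total failure probability at most $\alpha/(3n^2)$. ∎

## D Control of the empirical risk and of $W$

Put $r=\sigma^2L/n$. For a pair $k<k'$, put $\Sigma=\mathrm{MSE}(k)+\mathrm{MSE}(k')$.

**Lemma 7.** *With probability at least $1-\alpha/3$, for all $k$ and all $k'>k$,*
$$\|f^k-f^*\|_n\le\mathrm{MSE}(k)^{1/2}+C\sqrt r,\tag{10}$$
$$W\le C(\Sigma+r),\tag{11}$$
$$|R_k-R_{k'}-\mathrm{MSE}(k)+\mathrm{MSE}(k')|\le C\sqrt{r\min(\Sigma,\Omega W)}+Cr.\tag{12}$$

*Proof.* For each pair, the events used below fail with total probability at most $Ce^{-L}$, so a union bound will suffice. Inequality (10) follows from Lemma 3(i) and (6).

*Proof of (11).* Let $e=f^k-f^*$ and $e'=f^{k'}-f^*$. Then
$$u=e'-e,\qquad v=2\varepsilon-e-e',\qquad uv=2\varepsilon u+e^2-e'^2 .$$
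Consequently,
$$W\le C\sum_Pw_P\operatorname{av}_P(e^2+e'^2)+2\sum_Pw_P|\operatorname{av}_P(\varepsilon u)|+8\sum_Pw_P\|\operatorname{av}_P(\varepsilon\phi)\|^2.\tag{13}$$
The first sum is at most $C(\Sigma+r)$ by (10).

Let $U=A_{k'}-A_k$, so that $u=UY$. The second sum equals
$$\max_D\ \varepsilon^\top DU(F^*+\varepsilon)/n,$$
where $D$ ranges over the diagonal sign matrices that are constant on blocks. There are at most $2^{n/k}$ of them. Each $DU$ has trace zero and spectral norm at most $C$, and
$$\|DUF^*\|^2+\sigma^2\|DU\|_F^2=\mathbb E\|u\|^2\le2n\Sigma.$$
Apply Lemma 3(ii) with $t=L+n/k$, and take a union bound over $D$. Since $\sigma^2t/n\le r+\Sigma$, the second sum is at most $C(\Sigma+r)$.

The third sum is $\|G\varepsilon\|^2/n$, where $G\varepsilon=(|P|^{-1/2}\sum_{i\in P}\varepsilon_i\phi_i)_{P\in\mathcal P}$. Here $\|G\|_F^2=2|\mathcal P|\le2n/k$ and $\|G\|_2^2\le2$. Lemma 3(i) bounds this sum by $C(\sigma^2/k+r)$, which proves (11).

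*Proof of (12).* Let $V=2I_n-A_k-A_{k'}$, so that $v=VY$, and let $Q=(U^\top V+V^\top U)/2$. Then $R_k-R_{k'}=Y^\top QY/n$ and $\|Q\|_2\le C$. Put
$$\tau^2=\|QF^*\|_n^2+\sigma^2\|Q\|_F^2/n.$$
By Lemma 3(ii), the left side of (12) is at most $C(\tau\sqrt r+r)$. We bound $\tau$ in two ways.

First, $\|UF^*\|_n$ and $\|VF^*\|_n$ are at most $B(k)+B(k')$, and $\|Q\|_F^2\le C\|U\|_F^2\le Cn/k$. Hence $\tau^2\le C\Sigma$.

Second, Lemma 3(i) gives
$$\tau\le\|QY\|_n+C\sqrt r\le\|A_k^\top v\|_n+\|A_{k'}^\top v\|_n+C\|u\|_n+C\sqrt r ,$$
and $\|u\|_n^2\le W$. Let $g_P=|P|^{-1}\sum_{i\in P}v_i\mathbf 1_{\mathcal N_k(i)}$. This vector is supported on $\mathcal N_K(P)$ and satisfies $\|g_P\|^2\le k\rho^2(P)$. Moreover, $A_k^\top v=k^{-1}\sum_P|P|g_P$. The Cauchy–Schwarz inequality in each coordinate and (1) give
$$\|A_k^\top v\|_n^2\le\frac{\Omega K}{k^2}\sum_Pw_P\|g_P\|^2\le2\Omega W.$$
The same bound holds for $k'$. Thus $\tau\le C\sqrt{\Omega W}+C\sqrt r$, and (12) follows. ∎

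## E Proof of Theorem 1

The rule visits only scales $K<2\hat k$, and pairs each with at most $C\log n$ scales $K'$. A pair costs at most $C\Omega L^4K/(\lambda\sigma_0)^2$, whatever the responses are. Summing over $K$ gives (5) with $\hat k$ in place of $k^*$.

For the analysis, imagine that the runs for all pairs of scales have been drawn in advance. By Assumption 1, all $|y_i|\le1$ with probability at least $1-\alpha/3$. Apply Proposition 1 conditionally on $Y$. With probability at least $1-\alpha$, the conclusions of Lemma 7 hold and, for all $k<k'$,
$$|\widehat\Psi-\Psi|\le\lambda\sqrt{W\sigma_0^2/k}\le\tfrac\lambda2(W+\sigma_0^2/k).$$
We work on this event. It yields two implications:
$$R_k-R_{k'}\le\tfrac\lambda2\Big(W+\frac{\sigma_0^2}k\Big)\ \Longrightarrow\ \widehat\Psi(k,k')\le\frac{\lambda\sigma_0^2}k\ \Longrightarrow\ R_k-R_{k'}\le\tfrac{3\lambda}2\Big(W+\frac{\sigma_0^2}k\Big).\tag{14}$$

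**The risk.** Let $\bar k$ minimize $R_k$. The right side of (12) is at most $\lambda\Sigma+Cr/\lambda$. Since $R_{\bar k}\le R_{k^*}$,
$$\mathrm{MSE}(\bar k)-\mathrm{MSE}(k^*)\le\lambda\big(\mathrm{MSE}(\bar k)+\mathrm{MSE}(k^*)\big)+Cr/\lambda.$$
By the first implication in (14), $\bar k$ satisfies the condition in (3), so $\hat k\le\bar k$. If $\hat k<\bar k$, apply the second implication to the pair $(\hat k,\bar k)$. Together with (11), (12) and $\sigma_0^2/\hat k\le\mathrm{MSE}(\hat k)$, it gives
$$\mathrm{MSE}(\hat k)-\mathrm{MSE}(\bar k)\le C\lambda\big(\mathrm{MSE}(\hat k)+\mathrm{MSE}(\bar k)\big)+Cr/\lambda.$$
This also holds trivially if $\hat k=\bar k$. For $\lambda=c\delta$ with $c$ small, the two displays give
$$\mathrm{MSE}(\hat k)\le(1+\delta/3)\mathrm{MSE}(k^*)+Cr/\delta .$$
By (10), $\|f^{\hat k}-f^*\|_n^2\le(1+\delta/3)\mathrm{MSE}(\hat k)+Cr/\delta$. This proves (4).

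**The cost.** For $k'>k^*$, inequality (12) gives
$$R_{k^*}-R_{k'}\le C\sqrt{r\Omega W}+Cr\le\tfrac\lambda2W+C\Omega r/\lambda.$$
If the last term is at most $\lambda\sigma_0^2/(2k^*)$, then (14) shows that $\hat k\le k^*$, and (5) follows. Otherwise $n\le C\Omega L\sigma^2k^*/(\lambda\sigma_0)^2$. Then (5) holds because $\sigma\le b$ and the cost never exceeds $n$. ∎

## F Proof of Theorem 2

Take $\lambda=0$ and $L=\lceil C\Lambda\rceil$. For all pairs of scales, use the same power of two $N\asymp L/\epsilon$. The evaluation points are those of a pool $\mathcal I$ of size $m=nN$, and their neighbors are taken in the training sample. All covariates are almost surely distinct. Each bound below fails with probability at most $Ce^{-L}$, and their number is polynomial in $m$. They therefore hold together with probability at least $1-\alpha/2$.

**Blocks.** Fix $i\in\mathcal I$ and a scale $H$, condition on $X_i$, and let $t=8(H+L)/n$. If $t<1$, the Chernoff bound shows that the smallest closed ball around $X_i$ with mass at least $t$ contains $H$ training points. In all cases, the interior of $\mathcal B_H(i)$ thus has mass at most $t$. By Lemma 2(i), it contains at most $C(mt+L)\le CNLH$ pool points.

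The construction in Appendix B now applies with $\beta=\lceil CNL\rceil$. It gives blocks of size at least $N$. Summing (7) over the $n$ training indices and dividing by $m$ gives (2) with $\Omega=CL^3$. If no such partition exists, the rule returns $1$. By Proposition 1, the cost for all pairs of scales is at most $C\Omega L^3N\log^2n\le C\Lambda^9/\epsilon$.

**Accuracy.** Put $r_k=\|f^k-f^*\|_{L_2(\mathbb P_X)}$, $\Sigma=r_k^2+r_{k'}^2$ and $a=L/N$. Given the training sample, the $u_iv_i$ are bounded and i.i.d., with mean $r_k^2-r_{k'}^2$ and second moment at most $32\Sigma$. With $e,e'$ as in Appendix D, Lemma 2(i) gives
$$|\Psi-r_k^2+r_{k'}^2|\le C(\sqrt{a\Sigma}+a),\qquad\operatorname{av}_{\mathcal I}(e^2+e'^2)\le C(\Sigma+a).$$

Now condition also on the pool covariates. The errors $\varepsilon_i=Y_i-f^*(X_i)$, $i\in\mathcal I$, are independent, centered and bounded by $2$. Since $|P|\ge N$, Lemma 2 gives
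$$|\operatorname{av}_P(\varepsilon u)|\le C(\operatorname{av}_P(u^2)+a),\qquad\|\operatorname{av}_P(\varepsilon\phi)\|^2\le Ca.$$
So $W\le C(\Sigma+a)$ by (13). By Proposition 1, with total probability at least $1-\alpha$,
$$|\widehat\Psi(k,k')-r_k^2+r_{k'}^2|\le\zeta(r_k+r_{k'})+\zeta^2,\qquad\zeta=C\sqrt a,$$
for all $k<k'$. Extending $\widehat\Psi$ antisymmetrically makes this true for all pairs.

**Selection.** Let $\tilde k$ minimize $\max_{k'}\widehat\Psi(k,k')$. Let $k_0$ minimize $r_k$, and write $r_0=r_{k_0}$. For every $k'$,
$$\widehat\Psi(k_0,k')\le(r_0+r_{k'})(r_0-r_{k'}+\zeta)+\zeta^2\le2\zeta r_0+2\zeta^2.$$
The same upper bound therefore holds for $\widehat\Psi(\tilde k,k_0)$, and so
$$(r_{\tilde k}+r_0)(r_{\tilde k}-r_0-\zeta)\le2\zeta r_0+3\zeta^2 .$$
This forces $r_{\tilde k}\le r_0+3\zeta$. Choosing the constant in $N$ large enough gives $3\zeta\le\sqrt\epsilon$. ∎

## G Proof of Theorem 3

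We construct a risk curve with two global minima and tilt it in either direction.

**The design.** Index the points by $i=0,\dots,n-1$, with binary digits $\beta_t(i)$, and put $x_i=\sum_t\beta_t(i)4^t$. A *group* of size $2^t$ consists of the indices that share all digits from position $t$ upward.

If the highest digit in which $i$ and $j$ differ is $t$, then $\frac23 4^t<|x_i-x_j|<\frac434^t$. For given $i$ and $t$, all such $x_j$ lie on one side of $x_i$. Hence each point ranks its own group first, and all points of a group rank the outside points in the same order.

Write $q=2^\ell$. For $a\ge0$ with $A:=(q-1)a^2\le2$, let
$$f_a(x_i)=a(-1)^{\beta_\ell(i)}+4(-1)^{\beta_{\ell+2}(i)}.$$
Then $|f_a|\le6$. Let $m_a(k)=(q-1)\mathrm{MSE}(k)$ under $f_a$.

**Small $k$.** The bias vanishes for $k\le q-1$, so no $k<q-1$ is optimal. For $q-1\le k\le2q-1$,
$$m_a(k)=1-z+4Az^2\ge1-\frac1{16A},\qquad z=1-\frac{q-1}k.\tag{15}$$

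**Large $k$.** For $k\ge2q-1$, the set $\mathcal N_k(i)\cup\{i\}$ is the same for all $i$ in a group of size $2q$. Let $\mu$ be the mean of $f_a$ on this set, and let $\mu_0=\pm4$ be its mean on the group. The mean squared bias on the group is
$$(1+1/k)^2\big(a^2+(\mu-\mu_0)^2\big).$$
At $k_2=4q-1$ we have $\mu=\mu_0$. We claim that $k_2$ is the unique best value among $k\ge2q-1$.

- If $k<k_2$, the variance is larger and the bias is no smaller.
- If $k=k_2+t$ with $1\le t\le4q$, then $|\mu-\mu_0|\ge6t/(k+1)$. This adds at least $36t^2/k^2$ to the risk. The other terms decrease by at most $(1+3a^2)t/(kk_2)\le21t/k^2$.
- If $k\ge8q$, the same decomposition on groups of size $8q$ gives $B^2(k)\ge16$, whereas $\mathrm{MSE}(k_2)<3$.

This proves the claim, and shows that $q-1\le k^*<4q$. With $w=1/k_2\le1/7$,
$$m_a(k_2)=\frac{1-3w}4+A(1+w)^2.\tag{16}$$

**Two minima.** At $A=0.55$, the value (16) is below $0.87$, while (15) is above $0.88$. At $A=1$, the value (16) exceeds $m_a(q-1)=1$. By continuity, there is $a_0$ with $A_0\in(0.55,1)$ at which $k_2$ and some $k_1\in[q-1,2q-1]$ are both minimizers. Call the minimum $m_0$.

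Since $m_0\le1$, the value of $z$ at $k_1$ is at most $1/(4A_0)$. The coefficient of $A$ in $m_a(k_1)$ is therefore at most $1/(4A_0^2)<5/6$. In $m_a(k_2)$ it is at least $1$.

Let $h=25\delta\le1/12$ and $a_\pm=a_0(1\pm h)$. The risk is convex in $a$, so $m_{a_+}(k)+m_{a_-}(k)\ge2m_0$ for every $k$. On the other hand,
$$m_{a_+}(k_1)+m_{a_-}(k_2)\le2m_0+A_0\big[\tfrac56(2h+h^2)-(2h-h^2)\big]\le2m_0-\frac{A_0h}6<2m_0-2\delta.$$
Both minima are at most $1$. Hence no $k$ is within a factor $1+\delta$ of the optimum for both $f_{a_+}$ and $f_{a_-}$.

**Testing.** Stop the rule when it asks for more than $N$ responses. If it succeeds for both functions, the two laws of its transcript are at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. By the chain rule, each response contributes at most $(a_+-a_-)^2/2\le4h^2/q$ to this divergence. Thus $N\ge q/(8h^2)=q/(5000\delta^2)$. ∎

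## H Proof of Theorem 4

Here constants depend only on $\kappa$. We may assume that $N\le q^2$. We use two results on graphs.

- For $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices (Erdős and Sachs, 1963).
- A graph of average degree at least $\Delta\ge3$ and girth at least $2t+1$ has at least $(\Delta-1)^t$ vertices (Alon, Hoory and Linial, 2002).

**The design.** Put $D=4\kappa q$, $\Delta=D(D+1)$ and $t=\lceil5\log_2q\rceil$. Take the bipartite double cover of a graph given by the first result with $g=2t+1$. Call its right vertices *clusters*. Split each left vertex into $D+1$ *satellites* of degree $D$, and order the clusters adjacent to each satellite. These operations do not decrease the girth. By the second result,
$$\text{any }v\le q^4\text{ vertices span at most }3v/2\text{ edges.}\tag{17}$$

Each satellite is one design point. Each cluster consists of $D+1$ design points, one of which is its *hub*. So half of the $n$ points are satellites. For large $q$, we have $q^{10}\le n\le\exp(C\log^2q)$.

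Give each pair of points a label:

- $0$ for two points of the same cluster;
- $j\in\{1,\dots,D\}$ for a satellite and the hub of its $j$th cluster;
- $D+1$ for any other pair of a satellite and a cluster point;
- $D+2$ for all remaining pairs.

A small perturbation of a regular simplex in $\mathbb R^n$ has distances ordered by these labels, because its Gram matrix stays positive definite. Thus a satellite first sees its $D$ hubs, in order. A cluster point first sees its own cluster, and then all the satellites.

**Two priors.** Let $G^2=520\kappa$, and let the $g_c$ be independent uniform signs indexed by the clusters. Let $\bar g_{i,k}$ be the mean sign of the first $k$ clusters of satellite $i$. Under $\mathbb P_\theta$, $\theta\in\{0,1\}$, put $f^*=Gg_c$ on cluster $c$ and $f^*=\theta G\bar g_{i,q}$ at satellite $i$.

For $k\le D$, only the satellites have a bias. So $\mathbb EB^2(k)$ equals $\frac{G^2}{2k}$ if $\theta=0$, and $\frac{G^2}2|\frac1k-\frac1q|$ if $\theta=1$. A satellite shares a cluster with at most $D\Delta$ satellites, so $\operatorname{Var}B^2(k)\le Cq^3/n$. By the inequalities of Chebyshev and Hoeffding, with probability $1-o(1)$, every $B^2(k)$ with $k\le D$ is within $q^{-2}$ of its mean, and every $|\bar g_{i,q}|\le1/2$.

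On this event, let $k>D$. At a cluster point, each satellite neighbor contributes at least $G/(2k)$ to the absolute bias, and no neighbor contributes with the opposite sign. The absolute bias there is thus at least
$$\frac G{2k}\min(k-D,n/2)\ge\frac{G(k-D)}{4k}.$$
At a satellite, the bias differs from its value for $D$ neighbors by at most $2G(k-D)/k$. The triangle and Cauchy–Schwarz inequalities give $B^2(k)\ge B^2(D)/65$. Also, $B^2(k)$ is bounded away from zero for $k>2D$, so $k^*\le2D$.

Consequently, on this event:

- If $\theta=0$, every $k\le2q$ has $\mathrm{MSE}(k)\ge(2\kappa-o(1))\mathrm{MSE}(D)$.
- If $\theta=1$, then $\mathrm{MSE}(q)=1/q$, while every $k>2q$ has $\mathrm{MSE}(k)\ge(1-o(1))G^2/(260q)=(2\kappa-o(1))/q$.

So a rule as in the theorem, stopped when it asks for more than $N$ responses, identifies $\theta$ with probability at least $3/4-o(1)$ under both priors. By Pinsker's inequality, the Kullback–Leibler divergence of its transcript from $\mathbb P_0$ to $\mathbb P_1$ is at least $1/4$ for large $q$.

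**The divergence.** Enlarge the transcript by revealing $g_c$ as soon as a point of $c$ is read, or $c$ is adjacent to two satellites that have been read. If $N_2$ clusters are of the second kind, (17) gives $2N_2\le\frac32(N+N_2)$, so $N_2\le3N$. Let $d_i$ count the revealed clusters among the first $q$ clusters of a read satellite $i$. By (17) again, $\sum_id_i\le6N$. Here and below, sums run over the read satellites.

Write $G\bar g_{i,q}=m_i+\nu_i$, where $m_i$ is the revealed part, and let $z_i=y_i-m_i$. Each unrevealed sign affects at most one read satellite. The likelihood ratio therefore factorizes:
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_i\Big(y_im_i-\frac{m_i^2}2+\log\mathbb E_\nu\big[\cosh(z_i\nu_i)e^{-\nu_i^2/2}\big]\Big).$$
We have $\mathbb E_\nu\nu_i^2=G^2(q-d_i)/q^2$ and $\mathbb E_\nu\nu_i^4\le3G^4/q^2$. By Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$, the last term in the sum is at least
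$$\frac{G^2}{2q}(y_i^2-1-2y_im_i)-\frac C{q^2}(z_i^2d_i+z_i^4).$$

Under $\mathbb P_0$, each new sign and each new satellite response is independent of the past. So $\sum_i(y_i^2-1)$ and $\sum_iy_im_i$ are terminal values of martingales with boundedly many steps, and they have mean zero.

For a fixed satellite, the signs of its first $q$ clusters are i.i.d. in the order in which they are revealed. Let $\xi$ be the maximum of $1$, of all the $y_i^2$, and of the squared sum of the first $j$ such signs divided by $j$, over all satellites and all $j$. A union bound over sub-Gaussian tails gives $\mathbb E_0\xi^2\le C\log^2n$. Moreover, $m_i^2\le G^2\xi d_i/q^2$ and $z_i^2\le C\xi$. We conclude that
$$\frac14\le-\mathbb E_0\log\frac{d\mathbb P_1}{d\mathbb P_0}\le\frac C{q^2}\,\mathbb E_0\sum_i(\xi d_i+\xi^2)\le\frac{CN\log^2n}{q^2}.$$
Since $\log n\le C\log^2q$, the theorem follows. ∎
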